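\documentclass[a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\W}{\mathbb{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\smt}[1]{\mathsf{#1}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\Col}{\mathit{Col}}
\newcommand{\eps}{\varepsilon}

\title{Feasible Interpolation and the Array Property Fragment over Bit-Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A model checker that uses interpolants as candidate invariants has to reason about their negations as well.
For the array property fragment this is an obstacle.
Over the integers, its $\exists\forall$-formulas are not closed under negation, and Hoenicke and Schindler showed that its alternation-free part lacks interpolation.

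We consider arrays whose indices and elements are bit-vectors of width~$w$.
We call an interpolant \emph{checkable} if both it and its negation are given as $\exists\forall$-formulas of the fragment.
If the shared arrays are one-dimensional, every refutation that instantiates the quantifiers with constants of the problem and then applies resolution yields checkable sequence interpolants of size polynomial in the refutation and in~$w$.
A randomized algorithm finds them in polynomial time, and the theory needs no new symbols.
With one shared two-dimensional array, there is a problem that is refuted by two instances and for which every checkable interpolant has size $2^{\Omega(w)}$.
\end{abstract}

\section{Introduction}

Interpolation based model checkers~\cite{McM03,HJMM04,McM06} turn the refutation of an error path into a sequence of assertions along that path.
They then test whether these assertions also cover other paths or are preserved by a loop.
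Such a test asks whether $I\land T\land\lnot I'$ is satisfiable, where $T$ describes a program step and $I,I'$ are interpolants.
Each interpolant therefore returns to the solver in both polarities.
It should be small, and both polarities should lie in a fragment that the solver can handle.

For quantified statements about arrays, the standard candidate is the array property fragment of Bradley, Manna and Sipma~\cite{BMS06}.
Its $\exists\forall$-formulas are decided by instantiating the universal quantifiers with a small set of index terms.
Their negations have no such set, and checking invariants with quantifier alternation is undecidable in general~\cite{FPISS19}.
Hoenicke and Schindler~\cite{HS19}, following a result of Drews and Albarghouthi for EPR~\cite{DA16}, proved that giving up the alternation does not help: over the integers, the alternation-free part of the fragment is not closed under interpolation.
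They concluded that a more expressive fragment is needed.

Existing methods address parts of this problem.
Interpolants can be extracted from proofs with quantifier instantiation~\cite{BKRW11,HHS23}, but nothing keeps their negations in the fragment.
Quantifier-free interpolants exist for arrays with various $\smt{diff}$ functions~\cite{BGR12,GGK21}.
Raya and Ringeissen~\cite{RR26} recently obtained them for combinatory array logic with iterated $\smt{diff}$ and for the simple flat array fragment, whose quantified constraints speak about one index at a time.
Feasible interpolation, that is, interpolation in time polynomial in the proof, is known for resolution~\cite{Kra97,Pud97} and for QBF resolution calculi~\cite{BCMS17}.
There the shared bits are listed explicitly, whereas an array indexed by machine words has exponentially many.

In this paper, indices and elements are bit-vectors of width $w$, as in bit-precise verification.
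All domains are then finite, so the question is one of size.
The obstacle persists: the example of~\cite{HS19} needs alternation-free interpolants of size $2^{\Omega(w)}$.
We show that the original fragment nevertheless suffices when the shared arrays are one-dimensional.
From a refutation by instantiation with the constants of the problem and resolution, a randomized polynomial-time algorithm computes sequence interpolants \emph{together with their negations} as $\exists\forall$-formulas of the fragment (Theorem~\ref{thm:upper}).
We also show that the assumption on the dimension cannot be dropped.
With one shared two-dimensional array, such interpolants can require size $2^{\Omega(w)}$ (Theorem~\ref{thm:lower}).
Neither result depends on a complexity assumption.

For the upper bound we view each point of the path as a zero-sum game between its past and its future, and use approximations of the value of this game as interpolants.
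The approximation builds on algorithms with an NP oracle by Bshouty et al.~\cite{BCGKT96}, Cai~\cite{Cai07} and Fortnow et al.~\cite{FIKU08}, and on the idea of Yannakakis' protocol for the clique versus independent set problem~\cite{Yan91}.

\section{Notation and Basic Definitions}

A \emph{word} is an element of $\W=\{0,\dots,2^w-1\}$.
Words are ordered as numbers, and arithmetic is modulo $2^w$.
An \emph{interpretation} $\M$ assigns a word to each constant and a function $\W^d\to\W$ to each array symbol of \emph{dimension} $d$.
Operations on words are given by Boolean circuits.
Sizes count gates, and the size of an input is always at least $w$.

An \emph{interpolation problem} is a sequence $T_1,\dots,T_n$ of formulas with an unsatisfiable conjunction.
For $0\le t\le n$, a symbol is \emph{shared at cut $t$} if it occurs free both in $T_1,\dots,T_t$ and in $T_{t+1},\dots,T_n$.
A \emph{sequence interpolant} consists of formulas $I_0=\mathit{true},I_1,\dots,I_n=\mathit{false}$ such that $I_{t-1}\land T_t\models I_t$ and all free symbols of $I_t$ are shared at cut $t$.
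For a problem $(A,B)$ of length two, $I_1$ is called an \emph{interpolant}.

Let $X,Y$ be finite non-empty sets and $R:X\times Y\to\{0,1\}$.
The \emph{value} of this game is
\[
\max_{\mu}\ \min_{x\in X}\ \mathbb{E}_{y\sim\mu}R(x,y)\;=\;\min_{\nu}\ \max_{y\in Y}\ \mathbb{E}_{x\sim\nu}R(x,y),
\]
where $\mu$ and $\nu$ range over distributions on $Y$ and $X$.
The equality is the minimax theorem.
By Hoeffding's inequality, the average of $q$ independent random bits exceeds its expectation by $\eps$ or more with probability at most $e^{-2\eps^2q}$, and likewise for deviations downwards.
We use two further results.

\begin{description}
\item[Ground interpolation~\cite{McM03,HJMM04}.]
Given a resolution refutation of a sequence of propositional clause sets, one can compute a sequence interpolant, in the form of circuits, in polynomial time.
\item[Uniform sampling~\cite{BGP00}.]
There is a randomized polynomial-time algorithm with a SAT oracle that, given a satisfiable circuit, reports failure with probability at most a constant below $1$ and otherwise outputs a uniformly distributed satisfying assignment.
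\end{description}

\section{The Array Property Fragment over Bit-Vectors}

We work with a normal form.
A \emph{universal formula} is $\forall\bar j.\,\psi$, where $\psi$ is a circuit with inputs of four kinds:
\begin{enumerate}
\item bits of constants;
\item bits of reads $a[t_1]\cdots[t_d]$, where $a$ has dimension $d$ and each $t_i$ is a constant or a variable;
\item comparisons $j\le c$ and $c\le j$ of a variable with a constant;
\item comparisons $j\le j'$ of two variables.
\end{enumerate}
The circuit must be \emph{antitone} in the inputs of the last kind: switching one of them from true to false never switches the output from true to false.
An \emph{$\exists\forall$-formula} is a universal formula in which some constants are existentially quantified.
A universally quantified bit can be simulated by a variable $j$ through its comparison with a constant fixed to $0$.
Conjunctions and disjunctions of $\exists\forall$-formulas are again $\exists\forall$-formulas; an existential bit selects the disjunct.

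This is the fragment of~\cite{BMS06} up to a polynomial change of size.
To reach the normal form, treat array equalities as properties and push negations inwards.
Then name all ground terms and the witnesses of negated properties by existential constants, and expand reads over stores by case distinction.

To return to the syntax with index guards and value constraints, introduce a variable $u$ with guard $u\le1$ for each gate and each comparison.
Its bit is read as $z\langle0\lhd0\rangle\langle1\lhd1\rangle[u]$, where the contents of the array $z$ are irrelevant.
The variable for $j\le c$ gets the guard
\[
(u=1\land j\le c)\lor(u=0\land c\neq 2^w-1\land c+1\le j),
\]
and $c\le j$ is symmetric.
The variable for $j\le j'$ gets the guard $u=0\lor j\le j'$, which suffices by antitonicity.
The value constraint says that the gate equations imply the output.

The decision procedure of~\cite{BMS06} rests on the following lemma.
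Two words \emph{compare alike} with $p$ if both are smaller than $p$, both equal $p$, or both are larger.
A map $\pi:\W\to\W$ is \emph{admissible} for a set of words if it is monotone and $j$ and $\pi(j)$ always compare alike with each word of the set.
In particular, $\pi$ fixes these words.
The interpretation $\M\circ\pi$ keeps the constants of $\M$ and replaces each array $a$ by $(j_1,\dots,j_d)\mapsto a(\pi(j_1),\dots,\pi(j_d))$.

\begin{lemma}\label{lem:proj}
Let $\pi$ be admissible for the values in $\M$ of the constants of $\forall\bar j.\,\psi$.
If $\psi$ holds in $\M$ for all tuples from the image of $\pi$, then $\M\circ\pi\models\forall\bar j.\,\psi$.
\end{lemma}

\begin{proof}
Compare the inputs of $\psi$ at $\bar j$ in $\M\circ\pi$ with those at $\pi(\bar j)$ in $\M$.
Inputs of the first three kinds agree, and $j\le j'$ implies $\pi(j)\le\pi(j')$.
The claim follows by antitonicity.
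\qed
\end{proof}

Given a set of constants, their \emph{index set} consists of $0$ and the words $c$ and $c+1$ for each of them.
Rounding down to the nearest element of the index set, or of any larger set, is admissible for these constants.

Let $T_t=\forall\bar j.\,\psi_t$ for $1\le t\le n$, with existential constants made free and renamed apart.
Let $C$ be the set of all constants of the problem.
An \emph{instance} of $T_t$ is $\psi_t(\bar c)$ for a tuple $\bar c$ from $C$, where each read of an array $a$ at constants $\bar d$ is replaced by a word variable $u_{a,\bar d}$.
A \emph{congruence} for $a$ is a formula $\bar c=\bar d\to u_{a,\bar c}=u_{a,\bar d}$.

A \emph{refutation} consists of conjunctions $\Gamma_1,\dots,\Gamma_n$ and a resolution refutation of their clause encodings, with separate auxiliary variables for each $\Gamma_t$.
Here $\Gamma_t$ contains instances of $T_t$ and congruences for arrays of $T_t$.
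Any ground term over the symbols of one $T_t$ can be named by a constant in $T_t$ and then be used for instantiation everywhere.
Once the index set is named in this way, every interpolation problem has a refutation, by Lemma~\ref{lem:proj}.

A \emph{checkable formula} is an $\exists\forall$-formula $I$ together with an $\exists\forall$-formula equivalent to $\lnot I$.
Its size is the size of both.
Checkable formulas are closed under Boolean operations and include the alternation-free fragment.
The next proposition shows what is gained by knowing the negation.

\begin{proposition}\label{prop:check}
For arrays of bounded dimension, entailment of a checkable formula by an $\exists\forall$-formula is in $\Pi_2^p$.
Entailment between two $\exists\forall$-formulas is coNEXPTIME-hard, even for one-dimensional arrays.
\end{proposition}

\begin{proof}
In the first case, non-entailment is satisfiability of an $\exists\forall$-formula.
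By Lemma~\ref{lem:proj} it suffices to guess the constants and the array entries on the index set and to check all tuples from that set.

For the second claim let $I$ be $\exists c.\,\forall j.\ a[j]\neq a[c]+1$.
Then $\lnot I$ says that $a$ is a permutation of $\W$.
Regard $a[j]$ as a point of a $2^{w/2}\times2^{w/2}$ grid and $b[j]$ as the tile at this point.
A universal formula $T$ with two variables expresses the tiling constraints, and $T\land\lnot I$ is satisfiable if and only if a tiling exists.
\qed
\end{proof}

\section{Interpolation for One-Dimensional Arrays}

We begin with the problem of Hoenicke and Schindler, read over words.

\begin{example}\label{ex:max}
Consider
\[
A:\ \forall i.\ \smt a[i]<\smt b[\smt k]\qquad\qquad B:\ \forall j.\ \lnot(\smt a[\smt l]<\smt b[j]).
\]
The chain of models in~\cite{HS19} gives a bound on the size of alternation-free interpolants.
Let $w\ge2$, and suppose that an interpolant is a Boolean combination of at most $s$ array properties with at most $s$ ground word terms, subterms included.
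In $\M_0$ let $\smt a$ be constantly $0$ and $\smt b$ constantly $1$.
There are $r\ge2^{w-1}-s$ odd words $e_1,\dots,e_r$ such that neither $e_h$ nor $e_h-1$ is the value of one of these terms in $\M_0$.
Obtain $\M_h$ from $\M_{h-1}$ by setting $\smt a[e_h]=\lceil h/2\rceil$ and $\smt b[e_h]=\lfloor h/2\rfloor+1$.

The ground terms keep their values, and $\M_{h-1}=\M_h\circ\pi$ for the map $\pi$ that moves only $e_h$, to $e_h-1$.
By Lemma~\ref{lem:proj}, each property changes its truth value at most once along the chain.
The interpolant changes it $r$ times, since $\M_h$ extends to a model of $A$ for even $h$ and of $B$ for odd $h$.
Hence $s\ge2^{w-2}$.

On the other hand, there is a small checkable interpolant:
\[
\exists c,d.\ \smt a[c]<\smt b[d]\ \land\ \forall j.\ (\smt a[j]\le\smt a[c]\land\smt b[j]\le\smt b[d]).
\]
To negate it, negate its first conjunct.
This works because both maxima exist and are unique.
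If $<$ is replaced by an arbitrary circuit, $A\land B$ is still refuted by two instances, but there are no maxima to name.
\end{example}

The following theorem shows that small checkable interpolants exist regardless.
Arrays that are not shared at any cut may have any dimension.

\begin{theorem}\label{thm:upper}
Let $T_1,\dots,T_n$ be universal formulas over words such that every array shared at some cut is one-dimensional.
For every refutation there is a sequence interpolant of checkable formulas whose size is polynomial in $w$ and the size of the problem and the refutation.
Given $\kappa$ in unary, a randomized polynomial-time algorithm computes one with probability at least $1-2^{-\kappa}$.
\end{theorem}

The proof has three steps.
We first attach a game to each cut, whose value cannot decrease along the path.
We then approximate this value by a computation that looks at the arrays only through a few searches.
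Finally, we describe the computation by a formula.

Ground interpolation gives circuits $G_0=\mathit{true},G_1,\dots,G_n=\mathit{false}$ with
\begin{equation}\label{eq:ground}
G_{t-1}\land\Gamma_t\models G_t .
\end{equation}
The circuit $G_t$ depends on constants from $C$ and on variables $u_{a,c}$ with $a$ shared at cut $t$.
Nothing else about the refutation is used.
Because of instantiation, the constants of $G_t$ need not be shared, and two players will choose them.

\subsubsection*{The game at a cut.}
Let $P_t$ be the set of constants that occur only in $T_1,\dots,T_t$, and $F_t$ the set of those that occur only in $T_{t+1},\dots,T_n$.
A constant may be used both as an index and in arithmetic, which the fragment forbids for a universal variable.
We therefore separate the two roles.
A \emph{placement} of a constant $c$ is a pair of words, its \emph{value} $\val(c)$ and its \emph{source} $\src(c)$.
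Together with an interpretation $\M$, a placement of all constants determines the assignment
\begin{equation}\label{eq:assign}
c\mapsto\val(c),\qquad u_{a,\bar c}\mapsto a^{\M}(\src(\bar c)).
\end{equation}
We use the following terms.
\begin{itemize}
\item $c$ is \emph{at rest} if $\val(c)=\src(c)$.
\item $c$ \emph{crosses} $d$ if, for some $p\in\{\val(d),\src(d)\}$, the words $\val(c)$ and $\src(c)$ do not compare alike with $p$.
\item $(c,d)$ is an \emph{inversion} if $\val(c)\le\val(d)$ holds and $\src(c)\le\src(d)$ fails.
\item A set of constants is \emph{clean} if it contains no inversion and none of its members crosses a constant outside the set.
\end{itemize}
A constant at rest crosses nothing.
If neither of $c,d$ crosses the other, they form no inversion: $\val(c)\le\val(d)$ gives $\src(c)\le\val(d)$ and then $\src(c)\le\src(d)$.
Hence a clean set stays clean when constants at rest are added to it.

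In the game at cut $t$ in $\M$, the shared constants are at rest at their values in $\M$.
One player, the \emph{past}, places the constants of $P_t$.
At the same time the other player, the \emph{future}, places those of $F_t$.
The past wins, with payoff $1$, if
\[
F_t\text{ is not clean},\quad\text{or}\quad P_t\text{ is clean and \eqref{eq:assign} satisfies }G_t .
\]
Let $v_t(\M)$ be the value of this game.
It depends only on the symbols shared at cut $t$.
We have $v_0=1$ and $v_n=0$, because $P_0$ and $F_n$ are empty.

\begin{lemma}\label{lem:mono}
If $\M\models T_t$, then $v_{t-1}(\M)\le v_t(\M)$.
\end{lemma}

\begin{proof}
Let $Z=C\setminus(P_{t-1}\cup F_t)$.
This set contains the constants of $T_t$ and those shared at cut $t-1$ or cut $t$.
Put the constants of $Z$ at rest at their values in $\M$.
In this way each placement $y$ of $P_{t-1}$ extends to a placement $y^+$ of $P_t$, and each placement $x$ of $F_t$ extends to a placement $x^+$ of $F_{t-1}$.
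We show that if $y$ wins against $x^+$ at cut $t-1$, then $y^+$ wins against $x$ at cut $t$.
The lemma follows by applying $y\mapsto y^+$ to an optimal distribution.

Both plays give the same placement of $C$.
We may assume that $F_t$ is clean.
Then $F_{t-1}$ is clean, so $P_{t-1}$ is clean and \eqref{eq:assign} satisfies $G_{t-1}$.
It follows that $P_t$ is clean.
By \eqref{eq:ground}, it remains to show that \eqref{eq:assign} satisfies $\Gamma_t$.

The sets $P_{t-1}$, $Z$ and $F_t$ are clean and partition $C$, so there is no inversion at all.
In particular, equal values have equal sources, and the congruences hold.
Now take an instance $\psi_t(\bar c)$.
Since $\M\models T_t$, the circuit $\psi_t$ is true in $\M$ at $\src(\bar c)$.
The constants of $T_t$ are at rest and no constant crosses them.
Thus the inputs of the first three kinds are the same there as under \eqref{eq:assign}.
Moreover, $\val(c)\le\val(d)$ implies $\src(c)\le\src(d)$.
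By antitonicity, the instance holds under \eqref{eq:assign}.
\qed
\end{proof}

\subsubsection*{Approximating the value.}
Encode a move as a bit string that lists, for each constant $c$ of the player, the words $\val(c)$, $\src(c)$ and $a^\M(\src(c))$ for every shared array $a$.
Let $z$ be the corresponding string for the shared constants, and pad all strings with zeros to a common length $\ell\ge1$.
Since the shared arrays are one-dimensional, these strings contain every entry that $G_t$ reads.
The payoff is therefore a circuit $R(z,x,y)$ of polynomial size that does not depend on $\M$.
The interpretation determines only $z$ and the sets $X,Y\subseteq\{0,1\}^\ell$ of strings that encode moves of the future and of the past.

Fortnow et al.~\cite{FIKU08} approximate the value of a given game with random bits and an NP oracle.
A formula, however, must use the same random bits for doubly exponentially many interpretations.
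We achieve this by sampling only from sets that are described by the answers received so far.

Our algorithm knows $R$ and $z$, and accesses $X$ and $Y$ through queries.
It uses two monotone circuits $H_X,H_Y$, which are fixed in advance.
A \emph{$Y$-query} is a list $x_1,\dots,x_h$ of arbitrary strings in $\{0,1\}^\ell$.
A correct answer is some $y\in Y$ with
\[
H_Y\bigl(R(z,x_1,y),\dots,R(z,x_h,y)\bigr)=1,
\]
or ``none'' if there is no such $y$.
An \emph{$X$-query} is defined in the same way with the players exchanged, using $H_X$ and the payoff $1-R$.

\begin{lemma}\label{lem:approx}
There is a deterministic algorithm with a SAT oracle and with $X$- and $Y$-queries that receives $R$, rationals $\theta$ and $\eps>0$, a number $\kappa$, a string $z$ and a seed, and runs in time polynomial in $1/\eps$, $\kappa$ and the size of $(R,\theta,\eps)$.
For given $R,\theta,\eps,\kappa$, all but a $2^{-\kappa}$ fraction of the seeds have the following property.
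For all $z$, all non-empty $X,Y$ and all correct answers, the algorithm accepts if the value of the game is at least $\theta+\eps$ and rejects if it is at most $\theta-\eps$.
\end{lemma}

\begin{proof}
We omit $z$ from the notation.
Put $q=\lceil\ell/\eps^2\rceil$ and $\delta=1/(12q)$.
A \emph{list} is a $q$-tuple of strings from $\{0,1\}^\ell$, and $R$ is extended to lists by averaging.
Say that $x$ \emph{refutes} the list $K$ if $R(x,K)<\theta$, and that $y$ \emph{refutes} the list $L$ if $R(L,y)\ge\theta$.
Comparing $R(L,K)$ with $\theta$ shows:
\begin{equation}\label{eq:conflict}
\text{for all $K$ and $L$, an entry of $L$ refutes $K$ or an entry of $K$ refutes $L$.}
\end{equation}

Call $K$ \emph{valid} if its entries lie in $Y$ and no $x\in X$ refutes it.
Call $L$ valid if its entries lie in $X$ and no $y\in Y$ refutes it.
If the value is at least $\theta+\eps$, there is a valid $K$: as in~\cite{Alt94,LY94}, $q$ samples from an optimal distribution fail with probability at most $2^\ell e^{-2\eps^2q}<1$.
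Likewise, if the value is at most $\theta-\eps$, there is a valid $L$.

The algorithm keeps sets $\KK$ and $\LL$ of candidates for $K$ and $L$, represented by circuits.
Initially both contain all lists.
It repeats the following round until one set is empty, but at most $r=2\ell q/\delta$ times.
It then accepts if and only if $\LL$ is empty.
\begin{enumerate}
\item Using fresh bits of the seed, draw $p$ independent uniform samples from $\KK$ and $p$ from $\LL$, where $p$ is fixed below.
Call a string $x$ \emph{heavy} if it refutes at least a $2\delta$ fraction of the samples from $\KK$.
Define heavy strings $y$ in the same way with $\LL$.
\item Ask for a heavy $x\in X$.
If one is returned, remove from $\KK$ the lists that it refutes.
Otherwise remove from $\LL$ the lists with a heavy entry.
\item Ask for a heavy $y\in Y$.
If one is returned, remove from $\LL$ the lists that it refutes.
Otherwise remove from $\KK$ the lists with a heavy entry.
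\end{enumerate}
Being heavy is a threshold of thresholds, so the queries have the required form.
Each round adds conditions of polynomial size to the two circuits.
The SAT oracle is used to test emptiness and to sample.
If sampling fails, the algorithm rejects.
With correct answers, a valid list is never removed.

A round is \emph{accurate} if sampling succeeds and, for every string, the fractions of $\KK$ and of $\LL$ that it refutes are within $\delta$ of the corresponding fractions of the samples.
We claim that an accurate round with correct answers multiplies $|\KK||\LL|$ by at most $1-\delta$.
This is clear if a heavy string is returned.
Otherwise let $\KK',\LL'$ be the new sets.
A list in $\LL'$ has no heavy entry, so its entries together refute at most $3q\delta|\KK|$ lists of $\KK$.
The same holds with the roles exchanged.
By \eqref{eq:conflict},
\[
|\KK'||\LL'|\;\le\;|\LL'|\cdot3q\delta|\KK|+|\KK'|\cdot3q\delta|\LL|\;\le\;\tfrac12|\KK||\LL| .
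\]
Since $2^{2\ell q}(1-\delta)^r<1$, one of the sets is empty at the end if all rounds are accurate.
It cannot be a set with a valid list, so the output is right.

It remains to choose the seed, by a union bound in the style of Adleman~\cite{Adl78}.
Fix $z$ and any sequence of $2r$ answers, correct or not.
There are $N=2^\ell(2^\ell+1)^{2r}$ such choices, and each of them, together with the seed, determines a run.
In this run the sets at the start of a round depend only on earlier bits of the seed.
So the round is inaccurate with probability at most $2^{\ell+2}e^{-2\delta^2p}$, plus the probability that sampling fails.
The number $\log N$ is polynomial and does not depend on $p$.
A polynomial $p$ and polynomially many attempts per sample therefore bring the sum below $2^{-\kappa}/(rN)$.
Then all but a $2^{-\kappa}$ fraction of the seeds make every round of every run accurate.
\qed
\end{proof}

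\subsubsection*{From the computation to a formula.}
We now make the answers unique.
The resulting run plays the role of the maxima in Example~\ref{ex:max}.

\begin{lemma}\label{lem:formula}
Given a cut $t$ with its circuit $G_t$, and $\theta$, $\eps$ and $\kappa$, one can compute a checkable formula $I$ over the symbols shared at $t$ in randomized time polynomial in $1/\eps$, $\kappa$ and the input size.
With probability at least $1-2^{-\kappa}$, the formula $I$ is true in all $\M$ with $v_t(\M)\ge\theta+\eps$ and false in all $\M$ with $v_t(\M)\le\theta-\eps$.
\end{lemma}

\begin{proof}
Choose a random seed for Lemma~\ref{lem:approx}.
Answer each query by the suitable move whose tuple of values and sources is lexicographically least.
Then each $\M$ determines exactly one run.

The existential constants of $I$ hold a transcript: the queries, the answers, and a satisfying assignment for each positive answer of the SAT oracle.
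Every value and every source in the transcript occupies a constant of its own.
The formula states the following.
\begin{enumerate}
\item The queries are those that the algorithm makes, given $z$, the seed and the earlier answers.
The satisfying assignments are correct.
Each returned move passes the test of its query, and its array entries agree with the arrays at its sources.
\item Each circuit declared unsatisfiable is false for all values of universally quantified bits.
\item For each $X$- or $Y$-query, no move that is smaller than the returned one passes the test.
If the answer is ``none'', no move passes it.
\item The algorithm accepts.
\end{enumerate}
Conditions 1 and 4 are ground, and condition 2 is a universal formula.

Consider condition 3 for a $Y$-query.
For each $c\in P_t$ we quantify universally over the bits of $\val(c)$ and over a variable $j_c$ for $\src(c)$.
The array entries of the move are the reads $a[j_c]$.
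Apart from these reads, the variables $j_c$ are used in two ways.
The crossing conditions and the lexicographic order compare them with shared constants and constants of the transcript.
The absence of inversions in $P_t$ uses comparisons $j_c\le j_d$, and the payoff is monotone in these.
Since $H_Y$ is monotone, failing the test is antitone in them.
So condition 3 is a universal formula.
For an $X$-query the argument is the same, because $1-R$ is monotone in the comparisons between sources in $F_t$.

Conditions 1--3 can be satisfied in every $\M$, and only by transcripts of its unique run.
Thus $I$ holds exactly if that run accepts.
Negating condition~4 gives an $\exists\forall$-formula for $\lnot I$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Put $\theta_t=1-t/n$ and $\eps=1/(2n)$.
For $0<t<n$ let $I_t$ be the formula of Lemma~\ref{lem:formula} for $\theta_t$, $\eps$ and $\kappa+n$.
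With probability at least $1-2^{-\kappa}$, all these formulas have the stated property.
Let $\M\models I_{t-1}\land T_t$.
Then $v_{t-1}(\M)>\theta_{t-1}-\eps$; for $t=1$ this follows from $v_0=1$.
By Lemma~\ref{lem:mono},
\[
v_t(\M)>\theta_{t-1}-\eps=\theta_t+\eps .
\]
For $t<n$ this gives $\M\models I_t$.
For $t=n$ it contradicts $v_n=0$, so $I_{n-1}\land T_n$ is unsatisfiable.
\qed
\end{proof}

If the first of two formulas has no local arrays and a bounded number of universal variables, no refutation is needed.
One formula then works against all second formulas with a given number of constants, whatever their size.

\begin{corollary}\label{cor:uniform}
Fix $k$.
Let $A$ be a universal formula with at most $k$ variables and only one-dimensional arrays, and let $\Sigma$ be a set of its symbols that includes all its arrays.
For every $m$ there is a checkable formula $I$ over $\Sigma$, of size polynomial in $|A|$, $m$ and $w$, such that $A\models I$ and the following holds.
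If $B$ is a universal formula with at most $m$ constants that shares only symbols of $\Sigma$ with $A$, and $A\land B$ is unsatisfiable, then $I\land B$ is unsatisfiable.
\end{corollary}

\begin{proof}
Extend $A$ by new constants that name its index set.
Consider the game at a cut with shared symbols $\Sigma$, in which the past owns the other constants of $A$ and the future owns $2m$ new constants.
Let $G_1=\Gamma_1$ be the conjunction of all instances of $A$ and all congruences, which has polynomial size.
The proof of Lemma~\ref{lem:mono} for $t=1$ shows that the value is $1$ in every model of $A$.
We show that it is $0$ in every model $\M$ of a formula $B$ as above.
Lemma~\ref{lem:formula} with $\theta=\eps=1/2$ then gives $I$.

Let the future put its constants at rest, covering the words $d$ and $d+1$ for all constants $d$ of $B$.
Suppose that some move of the past wins.
Then there is no inversion, no constant crosses one of the future, and \eqref{eq:assign} satisfies $G_1$.
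Let $\pi$ round down to the nearest word of the form $\val(c)$, and put $\sigma(j)=\src(c)$ if $\pi(j)=\val(c)$.
The map $\sigma$ is well defined and admissible for the constants of $B$, so $\M\circ\sigma\models B$.

In $\M\circ\sigma$, give each constant $c$ of the past the value $\val(c)$.
This does not affect $B$.
Since $G_1$ holds, the circuit of $A$ is now true for all tuples from the image of $\pi$.
As $\sigma\circ\pi=\sigma$, Lemma~\ref{lem:proj} shows that the original formula $A$ holds as well, a contradiction.
\qed
\end{proof}

\section{Interpolation for Two-Dimensional Arrays}

With a shared two-dimensional array, a read can combine an index of the past with an index of the future.
The payoff is then no longer determined by the two moves, and Lemma~\ref{lem:approx} does not apply.

\begin{example}\label{ex:matrix}
Consider
\[
A:\ \forall i.\ \smt a[i][\smt k]=0\qquad\qquad B:\ \forall j.\ \smt a[\smt l][j]\neq0 .
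\]
The instances $i=\smt l$ and $j=\smt k$ give a refutation of size polynomial in $w$.
The $\exists\forall$-formula $\exists c.\,\forall i.\ \smt a[i][c]=0$ is an interpolant, but its negation asserts a separate witness for each column.
\end{example}

No other choice of interpolant avoids an exponential number of witnesses.

\begin{theorem}\label{thm:lower}
Let $m\ge2$.
Suppose that an interpolant for Example~\ref{ex:matrix} and its negation are both expressed by $\exists\forall$-formulas with at most $m$ constants.
Then $m>2^{(w-20)/16}$.
This holds even if the two formulas may also quantify existentially over auxiliary arrays.
\end{theorem}

\begin{proof}
Assume that $2^w\ge2^{20}m^{16}$.
We first show that the interpolant is true on matrices with sparse rows.
We then raise the permitted density step by step, each time fixing a few rows, until a row without zeros is permitted.

Choose two disjoint sets of odd words: a set $\Col$ of $9m^3$ \emph{columns} and a set of $2^{18}m^{16}$ \emph{names}.
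A \emph{row} is a pair $(e,S)$ of a name and a set $S\subseteq\Col$, and its \emph{weight} is $|S|$.
A \emph{family} is a set of rows with distinct names.
A family $E$ and a set $H\subseteq\Col$ define the matrix
\[
\smt a[i][j]=\begin{cases}1&\text{if $(i,S)\in E$ for some $S$, and $j\in S$ or $j\notin H$,}\\0&\text{otherwise.}\end{cases}
\]
Let $Q(E,H)\in\{0,1\}$ be the truth value of the interpolant on this matrix.
The following properties hold.
\begin{enumerate}
\item $Q(E,H)$ depends on the sets $S$ only through $S\cap H$.
\item $Q(E,H)=1$ if some column in $H$ belongs to no row of $E$, and $Q(E,H)=0$ if some row of $E$ contains $H$.
\item Every pair $(E,H)$ has a \emph{core}: subsets $E_0\subseteq E$ and $H_0\subseteq H$ of at most $m$ elements each, such that $Q(E',H')=Q(E,H)$ whenever $E_0\subseteq E'\subseteq E$ and $H_0\subseteq H'\subseteq H$.
\end{enumerate}
Property~1 is immediate.
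In Property~2 the matrix extends to a model of $A$ or of $B$, respectively.

Property~3 is a form of preservation under substructures modulo a core~\cite{SAC16}.
To prove it, take witnesses for whichever of the two formulas is true.
Let the core consist of the rows with name $e$ and the columns $e$ for which $e$ or $e-1$ is the value of a constant.
Let $\pi$ move each name or column $e$ that is dropped in $(E',H')$ to $e-1$, and fix all other words.
This map is admissible, and it turns the matrix of $(E,H)$ into that of $(E',H')$.
Lemma~\ref{lem:proj}, applied to all arrays including the auxiliary ones, gives Property~3.

\medskip

A \emph{position} $(F,U)$ consists of a family $F$ and a set $U$ of names that includes those of $F$.
Names outside $U$ are \emph{free}.
The position is \emph{$s$-safe} if the rows of $F$ have weight at most $s$, and $Q(F\cup E,\Col)=1$ for every family $E$ of rows with free names and weight at most $s$.

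The position $(\emptyset,\emptyset)$ is $8m^2$-safe.
Indeed, if $(E_0,H_0)$ is a core of $(E,\Col)$, then $Q(E,\Col)=Q(E_0,\Col)$.
The rows of $E_0$ cover at most $8m^3$ columns, so this value is $1$.
On the other hand, a $9m^3$-safe position has no free name $e$, because adding the row $(e,\Col)$ gives the value $0$.

We prove the following claim for $8m^2\le s<9m^3$: every $s$-safe position can be turned into an $(s+1)$-safe one by adding at most $22000\,m^{13}$ names to $U$ and some rows to $F$.
Since $9m^3\cdot22000\,m^{13}<2^{18}m^{16}$, this leads to a $9m^3$-safe position with a free name, which is a contradiction.

\medskip

A \emph{piece} is a pair $(E,H)$ of a family and a set of columns with $|E|,|H|\le m$.
There are fewer than $2^{|\Col|}$ names, so the number of pieces is at most $2^{2m|\Col|+|\Col|}\le2^{\lambda}$, where $\lambda=27m^4$.
A piece $(E,H)$ is a \emph{threat} to $(F,U)$ if
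\begin{itemize}
\item each row of $E$ has weight at most $s+1$, and belongs to $F$ or has a free name, and
\item $Q(E',H')=0$ whenever $E\subseteq E'\subseteq E\cup F$ and $H\subseteq H'\subseteq\Col$.
\end{itemize}
An $s$-safe position without threats is $(s+1)$-safe, since the core of a counterexample would be a threat.

We use two operations.
The first adds a name to $U$.
The second adds to $F$ a row with a free name and weight at most $s$, and adds its name to $U$.
Both preserve $s$-safety, and neither creates a new threat.
Put $r=\lambda+2$ and $\rho=1/(mr^2)$.
As long as there are threats, we proceed as follows.

\emph{Case 1: some free name occurs in at least a $\rho$ fraction of the threats.}
We add it to $U$, which removes these threats.

\emph{Case 2: there is no such name.}
To \emph{thin} a threat, delete a uniformly random column from each of its rows of weight $s+1$.
Rows of $F$ are not affected.
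Draw $r$ threats independently and uniformly, and thin them independently to obtain $(E_1,H_1),\dots,(E_r,H_r)$.
The probability that two of them share a free name is at most $\binom r2m\rho<1/2$.

Say that a piece $(D,J)$ \emph{beats} a piece $(E,H)$ if $D\cup E$ is not a family or $Q(D\cup E,J\cup H)=1$.
Call $(D,J)$ \emph{weak} if its rows have weight at most $s$ and it beats fewer than a quarter of the threats.
Fix a weak piece $(D,J)$ and a threat $(E,H)$ that it does not beat.
Thinning deletes a column of $J\cup H$ from some row with probability at most $m\cdot2m/(s+1)<1/4$.
If this does not happen, $(D,J)$ does not beat the thinned piece either.
This follows from Property~1 and the fact that rows common to $D$ and $E$ are not thinned.

A weak piece therefore beats each $(E_i,H_i)$ with probability at most $1/2$, independently for different $i$.
The probability that some weak piece beats all of them is at most $2^{\lambda}2^{-r}=1/4$.
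So we can fix an outcome in which no free name is shared and no weak piece beats all $r$ pieces.

Now $F\cup E_1\cup\dots\cup E_r$ is a family, and by $s$-safety $Q$ has the value $1$ on this family with the columns $\Col$.
Let $(D,J)$ be a core.
Then $Q(D\cup E_i,J\cup H_i)=1$ for all $i$, so $(D,J)$ is not weak.
Its rows have weight at most $s$, hence it beats at least a quarter of the threats.
We add the rows of $D\setminus F$ to the position.
A threat $(E,H)$ that was beaten is no longer a threat.
Either one of its rows now has a used name without belonging to $F$, or $Q(D\cup E,J\cup H)=1$ violates the second condition.

\medskip

There are at most $2^\lambda$ threats at the start.
Hence Case~1 occurs at most $\lambda/\rho$ times and Case~2 at most $3\lambda$ times before none is left.
As $r\le28m^4$, the number of names added is at most
\[
\lambda mr^2+3\lambda m\;\le\;27\cdot28^2\,m^{13}+81m^5\;\le\;22000\,m^{13}.
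\]
This proves the claim and the theorem.
\qed
\end{proof}

\section{Conclusion}

Over bit-vectors, and with one-dimensional shared arrays, an interpolation based model checker does not have to leave the array property fragment.
Refutations by instantiation and resolution yield sequence interpolants of polynomial size whose negations lie in the fragment too.
Later inductiveness checks can thus be decided by instantiation over a polynomial index set.
For two-dimensional shared arrays, which arise for example when memory is addressed by a base and an offset, the same requirement can cost an exponential number of quantifiers.

The polynomial in Theorem~\ref{thm:upper} has a high degree, and the interpolants have polynomially many universal variables, so the construction is not yet a practical procedure.
Their size grows with $w$, and the theorem says nothing about unbounded integers.
We do not know whether the random seed can be avoided.
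The lower bound relies on Lemma~\ref{lem:proj}, and it is open to us whether it extends to $\exists\forall$-formulas with nested reads or arithmetic on quantified indices.

\end{document}
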